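# Regular variation of a multivariate GARCH(1,1) process beyond Kesten's moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary $d$-variate constant conditional correlation GARCH(1,1) process with a primitive coefficient matrix. Its noise $Z$ has a density and a finite moment of some positive order. If Kesten's equation has a root $\alpha$, the process is known to be regularly varying when $\mathbb E[|Z|^\alpha\log^+|Z|]<\infty$. We show that the logarithm can be replaced by $\log|Z|/\log\log|Z|$. Integrated models, for which $\alpha=2$, show that no function of smaller order will do. When every component of the noise enters the volatility and the matrix products are not uniformly bounded, we also obtain necessary and sufficient conditions. The root exists and the process is regularly varying if and only if the tail of the noise is negligible relative to that of the process. If there is no root, process and noise are jointly regularly varying if and only if $Z$ is regularly varying and $\log|Z|$ is convolution equivalent.

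## 1. The tails of a GARCH process and its extremogram

In this paper we ask how much must be assumed about the noise for a multivariate GARCH(1,1) process to be regularly varying. We consider a strictly stationary $\mathbb R^d$-valued series
$$X_t=\operatorname{diag}(\sigma_{1,t},\dots,\sigma_{d,t})\,Z_t,\qquad t\in\mathbb Z,\tag{1.1}$$
where $(Z_t)$ is iid with generic element $Z$, and
$$\sigma_{i,t}^2=\alpha_{0i}+\sum_{j=1}^d\alpha_{ij}X_{j,t-1}^2+\sum_{j=1}^d\beta_{ij}\sigma_{j,t-1}^2\tag{1.2}$$
with non-negative coefficients. This is the constant conditional correlation model of Bollerslev [3], with cross terms. Its extremal serial dependence is measured by the extremogram and cross-extremogram of Davis and Mikosch [12],
$$\rho_{ij}(h)=\lim_{x\to\infty}\mathbb P(X_{j,h}>x\mid X_{i,0}>x),\qquad h\ge0.\tag{1.3}$$
Regular variation of $(X_t)$ is the usual way to ensure that these limits exist.

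Matsui and Mikosch [21, Proposition 3.2] proved regular variation for $d=2$ and positive coefficient matrices. Like Stărică [26] and Basrak et al. [1], they apply the theorem of Kesten [18]. That theorem requires a root $\alpha$ of equation (3.2) below, and they apply it under an assumption which implies
$$\mathbb E[|Z|^\alpha\log^+|Z|]<\infty.\tag{1.4}$$
Much of the later work concerns triangular and diagonal matrices; see Damek et al. [10], Matsui and Świątkowski [22], Damek and Matsui [9], Mentemeier and Wintenberger [23], and Damek and Mentemeier [11]. We do not treat such reducible models. We assume that $(\alpha_{ij}+\beta_{ij})$ is primitive and that $Z$ has a density and some finite moment, and we study the remaining conditions on the noise.

Theorem 3.1 weakens (1.4) by a factor $\log\log|Z|$ in every dimension, and Theorem 3.2 shows that this factor is optimal. Theorem 3.3 gives necessary and sufficient conditions, with or without a root, provided that $(\alpha_{ij})$ has no zero column and the matrix products are not uniformly bounded. Section 2 collects background, and Section 3 contains the main results. We compute the limits (1.3) in Section 4 and construct the example behind Theorem 3.2 in Section 5.

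## 2. Some preliminaries

Throughout, $|\cdot|$ is the $\ell^1$-norm of a vector, and $\|a\|$ is the sum of the entries of a non-negative matrix $a$. Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the row vector of ones. Primed random variables are copies which are independent of each other and of all unprimed variables.

### 2.1. Regularly varying time series

Convergence of measures means convergence of the integrals of all bounded continuous functions which vanish near the origin; see Hult and Lindskog [17]. A random vector $Y$ is *regularly varying with index* $\alpha>0$ if $\mathbb P(Y/x\in\cdot)/\mathbb P(|Y|>x)$ converges, as $x\to\infty$, to a non-null measure which is homogeneous of order $-\alpha$. A stationary series is regularly varying if all its finite-dimensional distributions are.

We call a quantity $q_K(x)\ge 0$ *negligible* with respect to $u(x)$ if
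$$\lim_{K\to\infty}\limsup_{x\to\infty}q_K(x)/u(x)=0.$$
Two standard facts will be used repeatedly.

**(H)** Suppose that $\mathbb P(Y/x\in\cdot)/u(x)\to\mu$ and that $U$ is independent of $Y$. Let $\Phi(y,U)$ be continuous and homogeneous of order $r>0$ in $y$, with $|\Phi(y,U)|\le C|y|^r$. Then, for every bounded random vector $E$,
$$\mathbb P\big((\Phi(Y,U)+E)/x^r\in\cdot\big)/u(x)\to\mathbb E\,\mu\{y:\Phi(y,U)\in\cdot\}.$$

**(A)** Let $u$ be a regularly varying function with negative index, and let $\mathbb P(|Y|>x)=O(u(x))$. Suppose that $\mathbb P(Y_K/x\in\cdot)/u(x)\to\mu_K$ for each $K$, and that $\mathbb P(|Y-Y_K|>x)$ is negligible with respect to $u$. Then $\mathbb P(Y/x\in\cdot)/u(x)\to\lim_K\mu_K$.

Fact (H) follows by conditioning on $U$ and dominated convergence. Fact (A) follows by testing against bounded Lipschitz functions.

### 2.2. Univariate GARCH(1,1) models

For $d=1$ put $A=\alpha_{11}Z^2+\beta_{11}$. If $\mathbb EA^\kappa=1$, $\mathbb E[A^\kappa\log^+A]<\infty$ and $\log A$ is non-arithmetic, then $\mathbb P(\sigma_0^2>x)\sim cx^{-\kappa}$ by Kesten [18] and Goldie [16].

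Kevei [19] treated the case $\mathbb E[A^\kappa\log^+A]=\infty$, following work of Korshunov [20] on random walks. He assumes that $\mathbb E[A^\kappa;\log A>t]$ is regularly varying in $t$ and that the strong renewal theorem holds. He also treated $\mathbb EA^\kappa<1$ under local subexponentiality. Under these regularity assumptions he identifies the slowly varying factor in the tail, which we do not attempt. Damek and Dyszewski [8] obtained related sufficient conditions in the case without a root.

Regular variation of the tail is akin to the strong ratio limit property of renewal sequences; see de Bruijn and Erdős [5] and Garsia et al. [15]. We borrow two ideas from that subject: ratio limits are identified as harmonic functions, and lacunary laws yield counterexamples.

We also need Theorem 2 of Foss and Korshunov [14], applied to $\log\zeta$. If $\zeta\ge1$ is regularly varying with index $\kappa>0$, then
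$$\liminf_{x\to\infty}\frac{\mathbb P(\zeta\zeta'>x)}{\mathbb P(\zeta>x)}=2\,\mathbb E\zeta^\kappa.\tag{2.1}$$

## 3. Multivariate GARCH(1,1) processes and their properties

### 3.1. Main results

The column vector $W_t=(\sigma_{i,t}^2)_{i\le d}$ satisfies
$$W_t=A_tW_{t-1}+B,\qquad A_t=(\alpha_{ij}Z_{j,t-1}^2+\beta_{ij})_{i,j},\qquad B=(\alpha_{0i})_i.\tag{3.1}$$
We write $A$ for the matrix built from $Z$, and put
$$\Pi_n=A_1\cdots A_n,\qquad \gamma=\lim_n n^{-1}\mathbb E\log\|\Pi_n\|,\qquad k(s)=\lim_n(\mathbb E\|\Pi_n\|^s)^{1/n}\in[0,\infty].$$
Kesten's equation is
$$k(\alpha/2)=1,\qquad\alpha>0.\tag{3.2}$$
We use the following conditions.

1. $\mathbb E|Z|^\delta<\infty$ for some $\delta>0$, and $\gamma<0$.
2. $Z$ has a Lebesgue density.
3. All $\alpha_{0i}$ are positive, some $\alpha_{ij}$ is positive, and some power of $(\alpha_{ij}+\beta_{ij})$ has only positive entries.
4. The norms $\|\Pi_n\|$, $n\ge1$, are not a.s. bounded by a single constant.

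Condition (1) yields a unique stationary causal solution; see Bougerol and Picard [4]. It also gives $k(s)<1$ for small $s>0$. Condition (4) holds if $A$ is unbounded. It also holds if (3.2) has a root, because $\log k$ is convex and hence $k(s)>1$ for $s>\alpha/2$.

**Theorem 3.1.** *Assume (1)–(3), and let (3.2) have a root $\alpha$. If*
$$\mathbb E\Big[|Z|^\alpha\frac{\log|Z|}{\log\log|Z|};\ |Z|>e^e\Big]<\infty,\tag{3.3}$$
*then $(X_t)$ is regularly varying with index $\alpha$. Moreover, $x^\alpha\mathbb P(|X_0|>x)$ has a finite limit, which is positive if and only if $\mathbb E[\|A\|^{\alpha/2}\log^+\|A\|]<\infty$.*

**Theorem 3.2.** *Assume (3). Let $(\alpha_{ij})$ have no zero column, and let $(\alpha_{ij}+\beta_{ij})$ have spectral radius $1$. Let $\psi\ge0$ be non-decreasing with $\psi(x)=o(\log x/\log\log x)$. Then there is a noise $Z$ with mean zero and identity covariance matrix such that (1) and (2) hold, $\alpha=2$ solves (3.2) and $\mathbb E[|Z|^2\psi(|Z|)]<\infty$, but $|X_0|$ is not regularly varying.*

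**Theorem 3.3.** *Assume (1)–(4), and let $(\alpha_{ij})$ have no zero column.*

*(a) The following statements are equivalent.*

- *(i) $\mathbb P(|Z|>x)=o(\mathbb P(|X_0|>x))$ as $x\to\infty$.*
- *(ii) Equation (3.2) has a root and $(X_t)$ is regularly varying.*
- *(iii) Equation (3.2) has a root and $|W_0|$ is regularly varying.*

*If they hold, the series $(X_t,Z_t)$ is regularly varying, and its index is the root.*

*(b) Suppose that (3.2) has no root. Then $(X_t,Z_t)$ is regularly varying with index $\alpha$ if and only if $Z$ is regularly varying with index $\alpha$ and*
$$\lim_{x\to\infty}\frac{\mathbb P(|Z||Z'|>x)}{\mathbb P(|Z|>x)}=2\,\mathbb E|Z|^\alpha<\infty.\tag{3.4}$$

To verify (i), one needs only a lower bound for the tail of $X_0$. This leads to a class of examples in which nothing like (3.3) is required.

**Corollary 3.4.** *Assume (1)–(3), let $(\alpha_{ij})$ have no zero column, and let (3.2) have a root $\alpha$. If $|Z|$ is regularly varying, or if $x^\alpha\mathbb P(|Z|>x)$ is eventually non-increasing, then $(X_t)$ is regularly varying with index $\alpha$.*

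**Remark 3.5.** The hypotheses of [21, Proposition 3.2] imply (1)–(3), the existence of a root and (1.4). Thus Theorem 3.1 contains that result. Conditions (1.4) and (3.3) differ only if $Z$ has no moments of order above $\alpha$. A natural instance is an integrated model whose noise has little more than a finite variance.

The sufficiency in Theorem 3.3(b) is close to the results of Damek and Dyszewski [8] for $d=1$ and of Dyszewski and Mikosch [13] for matrices. We include a proof adapted to our assumptions, but the contribution of that part is the necessity.

### 3.2. Basic estimates

Conditions (1)–(4) hold in the rest of Section 3. Constants $c,C>0$ may change from line to line. We assume $|B|=1$. This only rescales $W_t$ and $X_t$, which by (3.6) and (3.8) below affects none of the assertions.

The vector $W_0$ has the law of
$$W=\sum_{n\ge0}\Pi_nB=R_n+\Pi_nW^{(n)},\qquad R_n=\sum_{j<n}\Pi_jB.$$
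Here $W^{(n)}$ is a copy of $W$ which is independent of $A_1,\dots,A_n$. Note that $|W|\ge1$. Let $W_{\min}$ be the smallest component of $W$, and put
$$T(x)=\mathbb P(|W|>x),\qquad \xi=1\vee\|A\|,\qquad\zeta=1\vee|Z|^2.$$
We define $\xi_t$ and $\zeta_t$ from $A_t$ and $Z_t$ in the same way. Always $\xi\le C\zeta$. If $(\alpha_{ij})$ has no zero column, then also $\zeta\le C\xi$.

By (2) and (3), almost surely $A$ has no zero row or column, and there is an $n_0$ with $\Pi_{n_0}>0$ a.s. Let $\Gamma$ be the union of the supports of the $\Pi_n$, which is a semigroup. Denote the spectral radius by $\varrho$. If $\alpha_{ij}>0$, the Perron–Frobenius theorem shows that $\varrho(\Pi_{n_0+1})$ is strictly increasing in $Z_{j,0}^2$, so its law has no atoms. Hence the numbers $\log\varrho(a)$, $0<a\in\Gamma$, generate a dense subgroup of $\mathbb R$.

Using (4), place a product of large norm between two positive products. This yields an integer $\ell$ and a compact set $\mathcal G$ of matrices with all entries at least $2$ such that $p=\mathbb P(\Pi_\ell\in\mathcal G)>0$. We call $\ell$ consecutive matrices with product in $\mathcal G$ a *buffer*. For non-negative matrices or vectors $a,b$,
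$$\|agb\|\ge2\|a\|\,\|b\|,\qquad g\in\mathcal G.\tag{3.5}$$

A buffer at the start of the sequence gives the first of the following bounds. The other two follow by iteration, for some $D>0$:
$$\mathbb P(W_{\min}>2x)\ge pT(x),\qquad T(x/\lambda)\le C\lambda^DT(x),\qquad T(\lambda)\ge c\lambda^{-D}\tag{3.6}$$
for $x>0$ and $\lambda\ge1$. A buffer after the first matrix gives $p\,\mathbb P(\|A'\||W|>x)\le T(x)$. By conditioning and induction,
$$\mathbb P(\xi_1'\cdots\xi_n'|W|>x)\le C^nT(x),\qquad x>0.\tag{3.7}$$
Since $|Z_0|^2\min_i\sigma_{i,0}^2\le|X_0|^2\le\zeta_0|W_0|$, we also have
$$cT(x)\le\mathbb P(|X_0|^2>x)\le\mathbb P(\zeta'|W|>x).\tag{3.8}$$
The right-hand side is at most $CT(x)$ if $(\alpha_{ij})$ has no zero column.

Submultiplicativity gives the left inequality below. Alternating blocks of length $n$ with buffers gives the right one:
$$k(s)^n\le\mathbb E\|\Pi_n\|^s\le p^{-1}k(s)^{n+\ell}.\tag{3.9}$$
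Moreover $k(s)^\ell\ge p2^s$, so $\kappa=\sup\{s:k(s)<1\}$ lies in $(0,\infty)$. By log-convexity, $k<1$ on $(0,\kappa)$ and $k>1$ on $(\kappa,\infty)$. By (3.9) and Fatou's lemma, $k(\kappa)\le1$. Thus (3.2) has a root if and only if $k(\kappa)=1$, and then $\alpha=2\kappa$.

Finally, for $s>0$ we have $\mathbb E|W|^s<\infty$ if and only if $k(s)<1$. Sufficiency follows from the series for $W$. If $k(s)\ge1$, then $\mathbb E|\Pi_nW^{(n)}|^s\ge p$ for $n>\ell$, while $W\ge\Pi_nW^{(n)}\downarrow0$ a.s. By dominated convergence, this excludes $\mathbb E|W|^s<\infty$.

### 3.3. A sufficient condition for regular variation

Let $H$ be a function on the row vectors in $(0,\infty)^d$. We call $H$ *admissible* if it is positive, non-decreasing and satisfies $H(\lambda v)\le\lambda^{D+1}H(v)$ for $\lambda\ge1$. We put $PH(v)=\mathbb EH(vA)$ and call $H$ *harmonic* if $PH=H$. The next lemma is of Choquet–Deny type [7]. Its proof adapts the martingale method; cf. Raugi [24].

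**Lemma 3.6.** *If $H$ is admissible and harmonic, then $H(\lambda v)=H_0+\lambda^\kappa g(v)$ for a constant $H_0\ge0$ and a function $g\ge0$. If $k(\kappa)<1$, then $g=0$.*

*Proof.* The function $\log H$ is Lipschitz for the metric $\operatorname{dist}(u,v)=\max_i|\log(u_i/v_i)|$. So for each $\lambda>0$, the ratio $r_\lambda(u)=H(\lambda u)/H(u)$ is Lipschitz and bounded away from $0$ and $\infty$.

Fix $v$ and put $V_n=v\Pi_n$. Let $Q_v$ be the law on sequences of matrices which has density $H(V_n)/H(v)$ on $\sigma(A_1,\dots,A_n)$. Under $Q_v$, the sequence $r_\lambda(V_n)$ is a bounded martingale. By equicontinuity in $\lambda$, it converges a.s., for all $\lambda$ simultaneously, to a continuous function $\Lambda(\lambda)$.

Let $a>0$ belong to the support of $\Pi_j$, and let $0<\varepsilon<1$. The event $\{e^{-\varepsilon}a\le\Pi_j\le e^\varepsilon a\}$ has positive probability. On it, $\operatorname{dist}(u\Pi_j,ua)\le\varepsilon$ and $u\Pi_j\ge cu$ for all $u$, so that $H(u\Pi_j)/H(u)$ is bounded below. Therefore
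$$\mathbb E_{Q_v}|r_\lambda(V_na)-r_\lambda(V_n)|\le C\varepsilon+C_\varepsilon\,\mathbb E_{Q_v}|r_\lambda(V_{n+j})-r_\lambda(V_n)|.$$
It follows that $r_\lambda(V_na)\to\Lambda(\lambda)$ in $L^1(Q_v)$ for every positive $a\in\Gamma$.

Write $\varrho=\varrho(a)$. By the Perron–Frobenius theorem, $\operatorname{dist}(ua^{i+1},\varrho ua^i)\to0$ as $i\to\infty$, uniformly in $u$. Also $r_\lambda(\varrho u)=r_{\lambda\varrho}(u)/r_\varrho(u)$. Apply the convergence just proved to $a^i$ and $a^{i+1}$, and then let $i\to\infty$. We obtain $\Lambda(\lambda\varrho)=\Lambda(\lambda)\Lambda(\varrho)$ a.s. Countably many such $\varrho$ generate a dense subgroup of $(0,\infty)$. By continuity, $\Lambda(\lambda)=\lambda^\tau$ for a random $\tau\in[0,D+1]$. Taking expectations gives
$$H(\lambda v)=\int\lambda^s\,\nu_v(ds),\qquad\lambda>0,$$
with a finite measure $\nu_v$ on $[0,D+1]$. By uniqueness of Laplace transforms, $\nu_{\lambda v}(ds)=\lambda^s\nu_v(ds)$ and $\nu_v=\mathbb E\,\nu_{v\Pi_n}$.

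Suppose that $k(s_1),k(s_2)<1$. Since $\nu_u[s_1,s_2]\le(|u|^{s_1}+|u|^{s_2})H(\mathbf 1)$, we get $\nu_v[s_1,s_2]=\mathbb E\,\nu_{v\Pi_n}[s_1,s_2]\to0$.

Next suppose that $\nu_v[s,\infty)>0$ for some $s>\kappa$. Then $H(\lambda v)\ge c(\lambda^s-1)$ for all $\lambda>0$. A buffer gives $H(v)\ge p\,\mathbb EH(c\|\Pi_n\|v)$. Hence $\mathbb E\|\Pi_n\|^s$ is bounded, contrary to $k(s)>1$.

So $\nu_v$ is carried by $\{0,\kappa\}$, and by $\{0\}$ if $k(\kappa)<1$. By monotonicity, $\nu_v\{0\}=\lim_{\lambda\downarrow0}H(\lambda v)$ does not depend on $v$. ∎

We apply the lemma to smoothed tails. Put $\varphi(t)=1\wedge t^{D+1}$ and
$$H_x(v)=\frac{\mathbb E\varphi(vW/x)}{T(x)}=(D+1)\int_0^1\frac{\mathbb P(vW>tx)}{T(x)}\,t^D\,dt.$$
By (3.6), the integrand is bounded uniformly in $x$ and $t$. The functions $H_x$ are admissible and $1\le H_x(\mathbf 1)\le C$. By the Arzelà–Ascoli theorem, every sequence $x_n\to\infty$ has a subsequence along which $H_x$ converges to an admissible function.

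Now use $W\overset d=A'W+B$, the relation $x^{-D-1}=o(T(x))$, and the inequality
$$\varphi(t)\le\varphi(t+\delta)\le(1+\varepsilon)^{D+1}\varphi(t)+\varphi(\delta+\delta/\varepsilon)$$
with $\delta=vB/x$. They give
$$H_x(v)-PH_x(v)\to0,\qquad x\to\infty.\tag{3.10}$$
To pass to the limit under $P$, we need the following condition:
$$\mathbb P(\zeta'>K,\ \zeta'|W|>x)\ \text{ is negligible with respect to }T(x).\tag{U}$$

**Proposition 3.7.** *Under (U), we have $k(\kappa)=1$, the vector $W$ is regularly varying with index $\kappa$, and the series $(X_t,Z_t)$ and $(X_t)$ are regularly varying with index $2\kappa$. Moreover, $\mathbb P(|X_0|>x)\sim cT(x^2)$.*

*Proof.* By (U) and (3.6), $\mathbb P(\zeta'|W|>x)\le CT(x)$ for all $x>0$. By conditioning, for every $n$,
$$\mathbb P\Big(\max_{t\le n}\zeta_t'>K,\ \zeta_0'\cdots\zeta_n'|W|>x\Big)\ \text{ is negligible with respect to }T(x).\tag{3.11}$$

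*Step 1: the limits of $H_x$ are harmonic and homogeneous.* We have
$$\mathbb E[H_x(vA);\zeta>K]\le C_v\int_0^1\frac{\mathbb P(\zeta'>K,\ \zeta'|W|>tx)}{T(x)}\,t^D\,dt.$$
The integrand is bounded. By (U) and (3.6), the right-hand side vanishes as $x\to\infty$ and then $K\to\infty$. In view of (3.10), every limit of $H_x$ is harmonic.

Put $S(x)=\mathbb E\varphi(|W|/x)$, so that $T\le S\le CT$. By Lemma 3.6, every subsequential limit of $S(\lambda x)/S(x)$ has the form
$$f(\lambda)=\pi+(1-\pi)\lambda^{-\kappa},\qquad \pi\in[0,1],$$
and $\pi=1$ if $k(\kappa)<1$. Note that $f(4)\ge f(2)^2$, with equality only for $\pi\in\{0,1\}$.

Fix $s\in(0,\kappa)$ and let $a(x)=S(2x)/S(x)$. We claim that, for all large $x$, the inequality $a(x)\ge2^{-s}$ implies $a(2x)\ge2^{-s}$. Otherwise some limit satisfies $f(2)\ge2^{-s}\ge f(4)/f(2)$. This forces both $f(2)=2^{-s}$ and $\pi\in\{0,1\}$, which is impossible.

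Suppose that some limit has $\pi>0$. Then $f(2\lambda)/f(\lambda)>2^{-s}$ for large $\lambda$, so $a(x)\ge2^{-s}$ for arbitrarily large $x$. By the claim, there is an $x$ with $S(2^jx)\ge c2^{-js}$ for all $j$. This contradicts $\mathbb E|W|^s<\infty$. Hence $\pi=0$ for every limit. Consequently $k(\kappa)=1$, the function $S$ is regularly varying with index $-\kappa$, and all limits of $H_x$ are homogeneous of order $\kappa$.

*Step 2: the limits on half-spaces are unique.* By Step 1, the measures $\mathbb P(W/x\in\cdot)/T(x)$ are relatively compact as $x\to\infty$. Let $\mu$ be a subsequential limit. Along the same subsequence, $H_x(v)\to H(v)=\int\varphi(vw)\,\mu(dw)$. Homogeneity gives
$$y^{D+1-\kappa}H(v)=(D+1)\int_0^y\mu\{w:vw>t\}\,t^D\,dt.$$
Differentiating, we get
$$\mu\{w:vw>y\}=\Big(1-\frac\kappa{D+1}\Big)H(v)\,y^{-\kappa},\qquad y>0.\tag{3.12}$$
In particular $\mu\{|w|=1\}=0$. So $\mu\{|w|>1\}=1$, which fixes the value $H(\mathbf 1)$.

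The integral formula extends $H$ to a continuous harmonic function on $[0,\infty)^d$. A buffer shows that this extension is positive away from the origin. Let $\tilde\mu,\tilde H$ be another pair of limits, and let $H/\tilde H$ attain its maximum $c_*$ on the unit simplex at $v_*$. Then $c_*\tilde H-H$ is non-negative, continuous and harmonic, and it vanishes at $v_*$. For a fixed positive $a\in\Gamma$, it therefore vanishes at all $v_*a^j$, and hence at the left Perron vector of $a$. The minimum of $H/\tilde H$ is attained at the same vector, by the same argument. Thus $H=\tilde H$.

*Step 3: the limit measure is unique.* Let $f\ge0$ be Lipschitz with support in $\{\delta\le|w|\le1/\delta\}$. From $W=R_n+\Pi_nW^{(n)}$, (3.11) and (H), we obtain
$$\mu(f)=\mathbb E\int f(\Pi_nw)\,\mu(dw),$$
and likewise for $\tilde\mu$. Let $\omega_n$ be the diameter of $\{\Pi_nw/|\Pi_nw|:0\ne w\ge0\}$, and put $u_n=\Pi_nB/|\Pi_nB|$. Then
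$$|f(\Pi_nw)-f(|\Pi_nw|u_n)|\le C\omega_n1_{\{|\Pi_nw|\ge\delta\}}.$$
Since $|\Pi_nw|=(\mathbf 1\Pi_n)w$, relation (3.12) shows that $f(|\Pi_nw|u_n)$ has the same integral under $\mu$ and $\tilde\mu$. Hence
$$|\mu(f)-\tilde\mu(f)|\le C\,\mathbb E[\omega_nH(\mathbf 1\Pi_n)]\le C\,\mathbb E_{Q_{\mathbf 1}}\omega_n.$$

For $g\in\mathcal G$ we have $H(ug)\ge H(u)$. So under $Q_{\mathbf 1}$, each successive group of $\ell$ matrices is a buffer with conditional probability at least $p$, and infinitely many buffers occur. Birkhoff's contraction coefficient is submultiplicative and at most $1$ on matrices without zero rows or columns, and it is bounded away from $1$ on $\mathcal G$; see Seneta [25, Chapter 3]. Thus $\omega_n\to0$ a.s. under $Q_{\mathbf 1}$, and $\mu=\tilde\mu$. This proves regular variation of $W$.

*Step 4: the process.* The vector $Y=(X_t,Z_t)_{0\le t\le n}$ satisfies $|Y|^2\le C\zeta_0\cdots\zeta_n|W_0|$. By (3.11), its part on $\{\max_t\zeta_t>K\}$ is negligible with respect to $T(x^2)$. On the complement, both $Z_t$ and $X_t-\operatorname{diag}(A_t\cdots A_1W_0)^{1/2}Z_t$ are bounded. By (H) and (A), $\mathbb P(Y/x\in\cdot)/T(x^2)$ converges. In particular,
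$$\frac{\mathbb P((X_t)_{0\le t\le n}/x\in\cdot)}{T(x^2)}\to\mathbb E\,\mu\Big\{w:\big(\operatorname{diag}(A_t\cdots A_1w)^{1/2}Z_t\big)_{0\le t\le n}\in\cdot\Big\}.\tag{3.13}$$
The limit is non-null by (3.8). ∎

### 3.4. Proof of Theorem 3.1

Assume that $k(\kappa)=1$. We first construct the eigenfunctions familiar from Kesten [18]. Put $e_n(w)=\mathbb E|\Pi_nw|^\kappa$ for $w\ge0$. By (3.5) and (3.9), for $n>\ell$,
$$p|w|^\kappa\le e_n(w)\le p^{-1}|w|^\kappa,\qquad|e_n(w)-e_n(\tilde w)|\le C|w-\tilde w|^{\kappa\wedge1}(|w|+|\tilde w|)^{(\kappa-1)^+}.$$
Also $e_{n+1}(w)=\mathbb Ee_n(Aw)$. Let $e$ be a subsequential limit of the Cesàro means of $(e_n)$. Then $e$ satisfies the same bounds, is non-decreasing and homogeneous of order $\kappa$, and $\mathbb Ee(Aw)=e(w)$. The same construction on row vectors gives a function $e^*$ with $\mathbb Ee^*(vA)=e^*(v)$.

The main estimate needs no moment assumption beyond $k(\kappa)=1$.

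**Lemma 3.8.** *Let $k(\kappa)=1$ and put $M(\lambda)=1+\mathbb E[\xi^\kappa\log(\xi\wedge\lambda)]$. Then*
$$T(x/\lambda)\le\lambda^\kappa\exp(CM(\lambda))\,T(x),\qquad x>0,\ \lambda\ge1.$$

*Proof.* Put $N=p^{-2}(\xi_1\cdots\xi_\ell)^\kappa$. Then $\mathbb EN<\infty$ and $e^*(v\Pi_\ell)\le Ne^*(v)$. Define $\delta$ by $1+2\delta=2^\kappa$, and let $L=1/(p\delta\log(1+\delta))$. Set
$$G(z)=\mathbb E[N;Nz>1],\qquad\theta(z)=\exp\Big(-L\int_z^1G(t)\frac{dt}t\Big),\qquad\Psi(y)=\int_0^{y\wedge1}\theta(z)\,dz.$$
Both $G$ and $\theta$ are non-decreasing on $(0,1]$. The function $\Psi$ is chosen so that its convexity on $[0,1]$ compensates for jumps over the level $1$.

Let $0<y=e^*(v)\le2^{-\kappa}$ and $Y=e^*(v\Pi_\ell)$. Since $\mathbb EY=y$,
$$\mathbb E\Psi(Y)-\Psi(y)=\mathbb E\int_y^{Y\wedge1}(\theta(z)-\theta(y))\,dz-\theta(y)\,\mathbb E(Y-1)^+.$$
The integral is always non-negative. If $\Pi_\ell\in\mathcal G$, then $v\Pi_\ell\ge2v$ and so $Y\wedge1\ge(1+2\delta)y$. On this event the integral is at least
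$$\delta y\big(\theta((1+\delta)y)-\theta(y)\big)\ge\delta y\,\theta(y)\,LG(y)\log(1+\delta)=y\theta(y)G(y)/p.$$
On the other hand, $\mathbb E(Y-1)^+\le yG(y)$. Hence $\mathbb E\Psi(Y)\ge\Psi(y)$.

Let $Y_n=e^*(v\Pi_{n\ell})$. We have shown that $\Psi(Y_n)$, stopped when $Y_n$ first exceeds $2^{-\kappa}$, is a submartingale with values in $[0,1]$. Since $Y_n\to0$ a.s.,
$$\mathbb P\big(\sup_nY_n>2^{-\kappa}\big)\ge\Psi(y)\ge(y/2)\,\theta(y/2).$$

Take $v=p^{1/\kappa}(2d\lambda)^{-1}\mathbf 1$. Then $y=c\lambda^{-\kappa}\le2^{-\kappa}$, and $Y_n>2^{-\kappa}$ implies $\|\Pi_{n\ell}\|>\lambda$. Furthermore,
$$\int_{y/2}^1G(t)\frac{dt}t=\mathbb E[N\log(N\wedge(2/y))]\le\mathbb E\Big[N\Big(C+\kappa\sum_{j\le\ell}\log(\xi_j\wedge\lambda)\Big)\Big]\le CM(\lambda).$$
Thus $\mathbb P(\sup_n\|\Pi_n\|>\lambda)\ge\lambda^{-\kappa}\exp(-CM(\lambda))$. Finally, ask for a buffer directly after the first $n$ with $\|\Pi_n\|>\lambda$. The strong Markov property and (3.5) give
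$$T(x)\ge p\,\mathbb P\big(\sup_n\|\Pi_n\|>\lambda\big)\,T(x/\lambda).\qquad∎$$

*Proof of Theorem 3.1.* For $\lambda,\xi>e^e$ we have
$$\frac{\log(\xi\wedge\lambda)}{\log\log\lambda}\le\frac{\log\xi}{\log\log\xi}.$$
Since $\xi\le C\zeta$, condition (3.3) and dominated convergence give $M(\lambda)=o(\log\log\lambda)$. Hence $\exp(CM(\lambda))\le C(1+\log\lambda)^{1/2}$. By Lemma 3.8,
$$\mathbb P(\zeta'>K,\ \zeta'|W|>x)=\mathbb E[T(x/\zeta);\zeta>K]\le CT(x)\,\mathbb E[\zeta^\kappa(1+\log\zeta)^{1/2};\zeta>K].$$
By (3.3), the last expectation tends to $0$ as $K\to\infty$. So (U) holds, and Proposition 3.7 gives regular variation.

It remains to study $x^\kappa T(x)$. We use Kesten's theorem in the form given in [6, Theorem 4.4.5]. It applies to non-negative matrices without zero rows for which $\gamma<0$, $k(\kappa)=1$, $\mathbb E[\xi^\kappa\log\xi]<\infty$ and the density property of $\log\varrho(a)$ from Section 3.2 holds. For a constant $B>0$, it states that $x^\kappa T(x)$ has a positive finite limit.

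Now let $\mathbb E[\xi^\kappa\log\xi]=\infty$. The function $J(w)=e(w)\wedge1-\mathbb E[e(Aw)\wedge1]$ is continuous, and it is non-negative by Jensen's inequality. By stationarity,
$$x^\kappa\,\mathbb EJ(W/x)=\mathbb E\big[e(A'W+B)\wedge x^\kappa-e(A'W)\wedge x^\kappa\big]\le C\,\mathbb E|W|^{(\kappa-1)^+}<\infty.$$
If $w>0$ and $e(w)\le1$, then
$$J(w)=\mathbb E(e(Aw)-1)^+\ge\mathbb E\big(p(\min_iw_i)^\kappa\|A\|^\kappa-1\big)^+.$$
By Fubini's theorem, $\int_0^\infty J(tw)\,t^{-\kappa-1}dt=\infty$ for every $w>0$. The limit measure $\mu$ is homogeneous, and it charges $(0,\infty)^d$ by (3.6). So $\int J\,d\mu=\infty$. Approximating $J$ from below by compactly supported continuous functions gives $\mathbb EJ(W/x)/T(x)\to\infty$. Therefore $x^\kappa T(x)\to0$. ∎

### 3.5. Proof of Theorem 3.3(a) and Corollary 3.4

In this subsection and the next, $(\alpha_{ij})$ has no zero column. Then $\xi$ and $\zeta$ are comparable, and so are $T(x)$ and $\mathbb P(|X_0|^2>x)$. By (3.6), statement (i) is equivalent to $\mathbb P(\xi>x)=o(T(x))$, and we may replace $\zeta$ by $\xi$ in (U).

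The idea of the next proof is to replace one large matrix by a whole path which reaches the same level. To control the overcounting, we insert further large matrices at arbitrary positions of this path. Buffers make up for the lack of commutativity.

**Lemma 3.9.** *If $\mathbb P(\xi>x)=o(T(x))$, then (U) holds.*

*Proof.* Put $\varepsilon_K=\sup_{y\ge K}\mathbb P(\xi>y)/T(y)$, so that $\varepsilon_K\to0$. Fix an integer $m>2D+1$. Constants in this proof do not depend on $x$ or $K$.

*Step 1.* We show that there are an integer $r$ and a number $y_0\ge2$ such that
$$T(y)\le2\sum_{n\ge1}\mathbb P\big(4n^2\|\Pi_n\|>y,\ \#\{j\le n:\xi_j>y\}\le r\big),\qquad y\ge y_0.\tag{3.14}$$
If $|W|>y\ge2$, then $4n^2\|\Pi_n\|>y$ for some $n\ge 1$. Fix $s\in(0,\kappa)$ and let $N=\lceil C_1\log y\rceil$. By Markov's inequality and (3.9), the indices $n>N$ contribute $o(y^{-D})$ if $C_1$ is large. The probability that more than $r$ of $\xi_1,\dots,\xi_N$ exceed $y$ is at most $(Ny^{-s}\mathbb E\xi^s)^r$, which is $o(y^{-D})$ if $rs>D$. Both errors are $o(T(y))$ by (3.6). This proves (3.14).

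*Step 2.* Put $\eta=\min_{1\le i\le m}\xi_i'$ and $Y=\xi_1'\cdots\xi_m'|W'|$. We show that, uniformly in $n\ge1$ and $x>0$,
$$\mathbb P\big(\|\Pi_n\|Y>x,\ \eta>1,\ \#\{j\le n:\xi_j\ge\eta\}\le r\big)\le Cn^{-m}T(x).\tag{3.15}$$
Call this event $E$. Choose $0\le n_1\le\dots\le n_m\le n$, and build a new sequence from $A_1,\dots,A_n$ as follows.

- After position $n_i$, insert $\ell$ fresh matrices, then $A_i'$, then $\ell$ more fresh matrices.
- At the end, append $\ell$ fresh matrices, followed by the sequence which defines $W'$.

The new sequence is iid with the original law. With probability $p^{2m+1}$, independently of $E$, all fresh groups are buffers. If $E$ also occurs, then (3.5) shows that the series $W$ formed from the new sequence has norm greater than $x$.

Put $L=n+m+(2m+1)\ell$ and $R=r+m+(2m+1)\ell$. Call a position $t\le L$ of a sequence *high* if $\#\{j\le L:\xi_j\ge\xi_t\}\le R$. Any sequence has at most $R$ high positions, as one sees from the high position with the smallest value. On $E$, the positions $t_i=n_i+i+(2i-1)\ell$ of the $A_i'$ are high in the new sequence. Hence
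$$p^{2m+1}\mathbb P(E)\le\mathbb P(|W|>x,\ t_1,\dots,t_m\text{ are high}).$$
There are at least $n^m/m!$ choices of $(n_i)$, and they give distinct tuples $(t_i)$. The right-hand sides sum to at most $R^mT(x)$. This proves (3.15).

*Step 3.* Let $K\ge y_0$ and
$$Q_K(x)=\mathbb P(\xi_0',\dots,\xi_m'>K,\ \xi_0'Y>x).$$
Put $y=K\vee(x/Y)$, which is independent of $\xi_0'$. By symmetry, we may take $\xi_0'$ to be the smallest of the $m+1$ factors at the cost of a factor $m+1$. Therefore
$$Q_K(x)\le(m+1)\,\mathbb P(y<\xi_0'\le\eta)\le(m+1)\,\varepsilon_K\,\mathbb E[T(y);y<\eta].$$
Insert (3.14). On $\{y<\eta\}$, its $n$th event implies the event in (3.15) at level $x/(4n^2)$. By (3.6) and the choice of $m$,
$$Q_K(x)\le C\varepsilon_K\sum_{n\ge1}n^{-m}T(x/(4n^2))\le C\varepsilon_KT(x),\qquad x>0.\tag{3.16}$$

*Step 4.* For fixed $n$ we have $\mathbb P(\xi_1\cdots\xi_n>x)=o(T(x))$. Indeed, if $x>K^n$, one factor must exceed $K$. By (3.7), the probability is therefore at most
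$$n\varepsilon_K\,\mathbb ET\big(x/(\xi_2\cdots\xi_n)\big)\le nC^n\varepsilon_KT(x).$$

*Step 5.* Let $q_K(x)=\mathbb P(\xi'>K,\ \xi'|W|>x)$ and fix $n$. We have $|R_n|\le n\xi_1\cdots\xi_n$, and $\Pi_nW^{(n)}\le\Pi_jW^{(j)}$ for $j\le n$. By Step 4, for $1\le j\le n$,
$$q_K(x)\le\mathbb P\big(\xi'>K,\ \xi'\|\Pi_j\||W^{(j)}|>x/2\big)+o(T(x)).$$
Inserting $A'$ between two buffers after position $j$ gives
$$p^2q_K(x)\le\mathbb P(|W|>x,\ \xi_{j+\ell+1}>K)+o(T(x)).$$
Now put $L=n+\ell+1$ and $N_K=\#\{t\le L:\xi_t>K\}$. Summing over $j$, we get
$$np^2q_K(x)\le mT(x)+L\,\mathbb P(N_K>m,\ |W|>x)+o(T(x)).$$
Since $|W|\le(L+1)\xi_1\cdots\xi_L|W^{(L)}|$, relations (3.6) and (3.7) bound the last probability by $C_nQ_K(x)$. By (3.16),
$$\lim_{K\to\infty}\limsup_{x\to\infty}q_K(x)/T(x)\le m/(np^2).$$
Letting $n\to\infty$ completes the proof. ∎

*Proof of Theorem 3.3(a).* Lemma 3.9 and Proposition 3.7 show that (i) implies (ii) and the final assertion.

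(ii)⇒(iii). Write $\mathsf a=(\alpha_{ij})$ and $\mathsf b=(\beta_{ij})$, and let $X_t^2$ be the vector of squares. Then
$$W_0=\sum_{j<N}\mathsf b^j(B+\mathsf aX_{-1-j}^2)+\mathsf b^NW_{-N}.$$
Since $\mathsf b^N\le\Pi_N$, we have $\|\mathsf b^N\|\to0$. So the tail of the last term is negligible, as $N\to\infty$, with respect to the regularly varying function $\mathbb P(|X_0|^2>x)$. By (H) and (A), $\mathbb P(W/x\in\cdot)/\mathbb P(|X_0|^2>x)$ converges. The limit is non-null by (3.8). This argument does not use the existence of a root.

(iii)⇒(i). The moment criterion in Section 3.2 shows that $T$ has index $-\kappa$. Choose $x_n\to\infty$ along which $\mathbb P(\xi>x)/T(x)$ tends to its upper limit and $H_x\to H$. Then $H(\lambda\mathbf 1)=\lambda^\kappa H(\mathbf 1)$. By (3.10),
$$\Delta(v):=H(v)-PH(v)=\lim_{K\to\infty}\lim_{n\to\infty}\mathbb E[H_{x_n}(vA);\xi>K].$$
Thus $\Delta$ is non-negative and non-decreasing.

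The functions $P^nH$ decrease to a harmonic function $H_\infty\le H$, which is admissible or zero. By Lemma 3.6, $H_\infty(\lambda\mathbf 1)$ is a multiple of $\lambda^\kappa$, because the constant term must vanish. Hence the non-decreasing function $F=H-H_\infty=\sum_{n\ge0}P^n\Delta$ satisfies $F(\lambda\mathbf 1)=c_0\lambda^\kappa$ for some $c_0\ge0$. We have $P^nF\to0$, whereas a buffer gives
$$P^{n+\ell}F(\mathbf 1)\ge p\,\mathbb EF(\|\Pi_n\|\mathbf 1)\ge pc_0k(\kappa)^n=pc_0.$$
So $c_0=0$, and consequently $\Delta(\mathbf 1)=0$. Since $\mathbb P(W_{\min}>1)\ge p$, we have for $x>K\ge1$
$$\mathbb E[H_x(\mathbf 1A);\xi>K]\ge p\,\mathbb P(\xi>x)/T(x).$$
This proves (i). ∎

*Proof of Corollary 3.4.* If $Z$ is bounded, then (i) is trivial. Otherwise either hypothesis gives
$$\liminf_{x\to\infty}\mathbb P(|Z|>x/\lambda)/\mathbb P(|Z|>x)\ge\lambda^\alpha,\qquad\lambda\ge1.$$
In the regularly varying case, the index is at least $\alpha$ because $\mathbb E|Z|^\alpha<\infty$ by (3.9). Fatou's lemma now gives
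$$\liminf_{x\to\infty}\frac{\mathbb P(|X_0|>x)}{\mathbb P(|Z|>x)}\ge\mathbb E[W_{\min}^\kappa;W_{\min}\ge1].$$
The right-hand side is infinite by (3.6), since $\mathbb E|W|^\kappa=\infty$. So (i) holds. ∎

### 3.6. Proof of Theorem 3.3(b)

Here $k(\kappa)<1$. A convex function is continuous in the interior of the set where it is finite, so $k=\infty$ on $(\kappa,\infty)$. By (3.9), $\mathbb E\zeta^s<\infty$ exactly for $s\le\kappa$. Hence, if $Z$ is regularly varying, its index is $\alpha=2\kappa$.

In that case put $\bar F(x)=\mathbb P(\zeta>x)$ and, for $K>1$,
$$S_K(x)=\mathbb P(\zeta>K,\ \zeta'>K,\ \zeta\zeta'>x)/\bar F(x).$$
By (H),
$$\mathbb P(\zeta\zeta'>x)/\bar F(x)=2\,\mathbb E[\zeta^\kappa;\zeta\le K]+S_K(x)+o(1),$$
and the same holds with $|Z|^2$ in place of $\zeta$. So (3.4) is equivalent to
$$\lim_{K\to\infty}\limsup_{x\to\infty}S_K(x)=0.\tag{3.17}$$
By (2.1), the weaker relation $\lim_K\liminf_xS_K(x)=0$ always holds.

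*Necessity.* Let $(X_t,Z_t)$ be regularly varying. Since $|Z_t|\le C|X_t|$, the series $(X_t)$ is regularly varying, and $\mathbb P(|Z|>x)/\mathbb P(|X_0|>x)$ has a finite limit. By part (a), this limit is positive. Hence $Z$ is regularly varying. By the proof of (ii)⇒(iii), so is $W$, and $T/\bar F$ has a positive finite limit.

For $x>K^2$, split $\{|X_0|^2>x\}$ into three disjoint parts: $\zeta_0\le K$, $|W_0|\le K$, and the rest. Divide the probabilities by $\bar F(x)$. The total converges, and by (H) so do the first two terms. Therefore
$$D_K(x)=\mathbb P(\zeta_0>K,\ |W_0|>K,\ |X_0|^2>x)/\bar F(x)$$
converges as $x\to\infty$. The tails of both $|W|$ and $W_{\min}$ are comparable to $\bar F$. Conditioning on $Z_0$ gives $cS_K\le D_K\le CS_K$, with constants independent of $K$. Hence $\limsup_xS_K(x)\le C\liminf_xS_K(x)$, and (3.17) follows.

*Sufficiency.* For $Y\ge0$ write $[Y]=\limsup_x\mathbb P(Y>x)/\bar F(x)$. Let $Y_1,Y_2\ge0$ be independent with $[Y_i]<\infty$. Conditioning on each factor in turn gives
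$$\mathbb P(Y_1>K,\ Y_2>K,\ Y_1Y_2>x)\le CS_K(x)\bar F(x),\tag{3.18}$$
which is negligible by (3.17). It follows that
$$[Y_1Y_2]\le[Y_1]\,\mathbb EY_2^\kappa+[Y_2]\,\mathbb EY_1^\kappa<\infty.\tag{3.19}$$

Choose $n$ such that $N=\|\Pi_n\|$ satisfies $\mathbb EN^\kappa\le2^{-\kappa-2}$. By (3.19), both $[N]$ and $c_j=\sup_x\mathbb P(|R_{jn}|>x)/\bar F(x)$ are finite. Moreover,
$$\mathbb P(|R_{(j+1)n}|>2x)\le\mathbb P(|R_n|>x)+\mathbb P(N\ge x/K)+c_j\,\mathbb P(N\zeta'>x,\ N<x/K).$$
Split the last probability according to whether $N\le K$. By (H) and (3.18), it is at most $\bar F(2x)/2$ for a fixed large $K$ and all large $x$. Thus $c_{j+1}\le C+c_j/2$. Letting $j\to\infty$, we get $[|W|]<\infty$.

Let $Y=(X_t,Z_t)_{0\le t\le h}$, and let $Y_j$ be the same vector computed from (3.1) started at $W_{-jn}=0$. Then
$$|Y-Y_j|^2\le C\zeta_0\cdots\zeta_h\,N_1\cdots N_j\,|W_{-jn}|,$$
where the $N_i$ are copies of $N$ and all factors are independent. By (3.19), $[N_1\cdots N_j]\le j[N](\mathbb EN^\kappa)^{j-1}$, and hence $[|Y-Y_j|^2]\to0$.

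By (A), it remains to treat $Y_j$. This vector is a function of finitely many $Z_t$, and $|Y_j|^2\le C_j\prod_t\zeta_t$. By (3.18), its part on the event that two of these $\zeta_t$ exceed $K$ is negligible. If $\zeta_s\le K$ for all $s\ne t$, then $Y_j$ differs by a bounded vector from a continuous function of $Z_t$ which is homogeneous of order $1$. By (H) and (A), $\mathbb P(Y_j/x\in\cdot)/\bar F(x^2)$ converges, and so does $\mathbb P(Y/x\in\cdot)/\bar F(x^2)$. The limit is non-null because $Z_0$ is a part of $Y$. ∎

## 4. The extremogram and cross-extremogram for a multivariate GARCH(1,1) process

Davis and Mikosch [12] obtained exponential decay of the extremogram for $d=1$. Matsui and Mikosch [21] did so for the bivariate volatility sequence. Both papers work under Kesten's conditions. Their argument extends to our setting.

**Corollary 4.1.** *Assume the hypotheses of Theorem 3.1, or those of Theorem 3.3 together with (i). Let $\mathbb P(Z_{i,0}>0)>0$. Let $\Theta$ be independent of $(Z_t)$ and have the limit law of $W/|W|$ given $|W|>x$. Then the limit (1.3) exists and equals*
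$$\rho_{ij}(h)=\frac{\mathbb E\big[\min\big(\Theta_i^{1/2}Z_{i,0}^+,\ (A_h\cdots A_1\Theta)_j^{1/2}Z_{j,h}^+\big)^\alpha\big]}{\mathbb E\big[(\Theta_i^{1/2}Z_{i,0}^+)^\alpha\big]}.$$
*For every $s\in(0,\alpha/2)$ we have $\rho_{ij}(h)\le C_sk(s)^h$, where $k(s)<1$.*

*Proof.* In both cases (U) holds and $\mathbb E\zeta^\kappa<\infty$. The formula follows from (3.13) by writing $\mu$ in polar coordinates. The denominator is positive because $\mu$ charges $(0,\infty)^d$.

For the bound, use $\min(a,b)^\alpha\le a^{\alpha-2s}b^{2s}$ and $\|A_1\|\le C\zeta_0$. For $h\ge1$, the numerator is then at most $C\,\mathbb E\zeta^\kappa\,\mathbb E\|\Pi_{h-1}\|^s\,\mathbb E\zeta^s$. Now apply (3.9). ∎

## 5. An integrated GARCH(1,1) process which is not regularly varying

We prove Theorem 3.2 with a noise whose large values lie on widely separated scales. As before, $\mathsf a=(\alpha_{ij})$ and $\mathsf b=(\beta_{ij})$.

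### 5.1. The noise

Put $t_0=1$ and, for $n\ge1$,
$$x_n=e^{t_n},\qquad q_n=\frac{nt_{n-1}\log t_n}{t_n},\qquad\pi_n=\frac{q_n}{x_n}.$$
We choose $t_n\ge3t_{n-1}$ inductively, so large that $q_n(1+\psi(3dx_n))\le2^{-n-1}$ and, for $n\ge2$, $\pi_n\le\pi_{n-1}/2$. This is possible because $\psi(x)=o(\log x/\log\log x)$.

Let $Y=x_n$ with probability $\pi_n$. Place the remaining mass at the point of $[1/2,1]$ which makes $\mathbb EY=1$. Put $Z=Y^{1/2}U$, where $U$ is uniform on $[-\sqrt3,\sqrt3]^d$ and independent of $Y$. Then $Z$ has a density, mean zero and identity covariance matrix, and $\mathbb E[|Z|^2\psi(|Z|)]<\infty$.

Since $\mathbb EA=\mathsf a+\mathsf b$, we have $k(1)=1$. Let $v>0$ be the left Perron vector of $\mathsf a+\mathsf b$. Because $v\mathsf a>0$, the variable $vAw$ is non-degenerate for $0\ne w\ge0$, and its mean is $vw$. Jensen's inequality and compactness give $\mathbb E(vAw)^{1/2}\le\theta(vw)^{1/2}$ for some $\theta<1$. Hence $k(1/2)<1$ and $\gamma<0$. So (1)–(4) hold with $\kappa=1$, and the estimates of Section 3.2 apply.

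### 5.2. The tail just below a large scale

Fix a large $n$. Let $E_j$ be the event that the $Y$-values belonging to $A_1,\dots,A_j$ are all smaller than $x_n$. We have
$$v\,\mathbb E[A;Y<x_n]\le v\big((1-q_n)\mathsf a+\mathsf b\big)\le(1-cq_n)v.$$
Hence, with constants independent of $n$ and $j$,
$$\mathbb E[\|\Pi_j\|;E_j]\le Ce^{-cq_nj},\qquad\text{and}\qquad\|\Pi_j\|\le e^{Cjt_{n-1}}\ \text{ on }E_j.\tag{5.1}$$

Put $y=x_n/t_n^2$ and $N=\lceil C_1t_n\rceil$. Since $k(1/2)<1$, we can fix $C_1$ such that $\mathbb P(|\Pi_NW^{(N)}|>1)\le x_n^{-2}$. Also $\mathbb P(E_N^c)\le2N\pi_n$.

Outside these two events, $|W|>y$ implies $\|\Pi_j\|>y/(2N)\ge e^{t_n/2}$ for some $1\le j<N$. By the second part of (5.1), such a $j$ satisfies $j\ge ct_n/t_{n-1}$, and so $q_nj\ge cn\log t_n$. The first part of (5.1) and Markov's inequality now give
$$T(y)\le x_n^{-2}+2N\pi_n+CN^2y^{-1}t_n^{-cn}\le Ct_n\pi_n$$
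for large $n$. In the last step we used $\pi_n\ge1/(t_nx_n)$.

On the other hand, (3.6) and (3.7) give $T(x_n)\ge c\,\mathbb P(\xi>cx_n)\ge c\pi_n$. Therefore
$$T(x_n/t_n^2)/T(x_n)\le Ct_n.\tag{5.2}$$

Suppose that $\mathbb P(|X_0|^2>x)$ were regularly varying. It is comparable to $T(x)$, so by the moment criterion in Section 3.2 its index would be $-1$. Potter's bounds [2, Theorem 1.5.6] would then make the ratio in (5.2) at least $ct_n^{3/2}$. This contradiction proves Theorem 3.2. ∎

## References

[1] Basrak, B., Davis, R.A. and Mikosch, T. (2002). Regular variation of GARCH processes. *Stochastic Process. Appl.* 99.

[2] Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation.* Cambridge University Press.

[3] Bollerslev, T. (1990). Modelling the coherence in short-run nominal exchange rates: a multivariate generalized ARCH model. *Rev. Econom. Statist.* 72.

[4] Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. *J. Econometrics* 52.

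[5] de Bruijn, N.G. and Erdős, P. (1951, 1952). Some linear and some quadratic recursion formulas I, II. *Indag. Math.* 13, 14.

[6] Buraczewski, D., Damek, E. and Mikosch, T. (2016). *Stochastic Models with Power-Law Tails.* Springer.

[7] Choquet, G. and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250.

[8] Damek, E. and Dyszewski, P. (2018). Iterated random functions and regularly varying tails. *J. Difference Equ. Appl.* 24.

[9] Damek, E. and Matsui, M. Tails of bivariate stochastic recurrence equation with triangular matrices. arXiv:2110.04546.

[10] Damek, E., Matsui, M. and Świątkowski, W. Componentwise different tail solutions for bivariate stochastic recurrence equations, with application to GARCH(1,1) processes. arXiv:1706.05800.

[11] Damek, E. and Mentemeier, S. Hidden regular variation for stochastic recursions with diagonal matrices. arXiv:2510.23130.

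[12] Davis, R.A. and Mikosch, T. (2009). The extremogram: a correlogram for extreme events. *Bernoulli* 15.

[13] Dyszewski, P. and Mikosch, T. Homogeneous mappings of regularly varying vectors. arXiv:1903.11010.

[14] Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. *Ann. Probab.* 35, 366–383.

[15] Garsia, A., Orey, S. and Rodemich, E. (1962). Asymptotic behavior of successive coefficients of some power series. *Illinois J. Math.* 6.

[16] Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.

[17] Hult, H. and Lindskog, F. (2006). Regular variation for measures on metric spaces. *Publ. Inst. Math. (Beograd)* 80.

[18] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

[19] Kevei, P. A note on the Kesten–Grincevičius–Goldie theorem. arXiv:1512.07262.

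[20] Korshunov, D. (2005). The critical case of the Cramér–Lundberg theorem on the asymptotic tail behavior of the maximum of a negative drift random walk. *Siberian Math. J.* 46.

[21] Matsui, M. and Mikosch, T. The extremogram and the cross-extremogram for a bivariate GARCH(1,1) process. arXiv:1505.05385.

[22] Matsui, M. and Świątkowski, W. Tail indices for $AX+B$ recursion with triangular matrices. arXiv:1808.09678.

[23] Mentemeier, S. and Wintenberger, O. Asymptotic independence ex machina: extreme value theory for the diagonal SRE model. arXiv:1907.10379.

[24] Raugi, A. (1983). Une démonstration du théorème de Choquet–Deny par les martingales. *Ann. Inst. H. Poincaré Sect. B* 19.

[25] Seneta, E. (1981). *Non-negative Matrices and Markov Chains*, 2nd ed. Springer.

[26] Stărică, C. (1999). Multivariate extremes for models with constant conditional correlations. *J. Empirical Finance* 6.
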